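# The Rate of Deception-Proof Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the rate-distortion-deception problem, a sender designs a code so that its compressed data passes for data from another source. We study the side of the receiver, which owns the decoder. Using one message and unlimited common randomness, the receiver wants to realize a test channel $W$ from an honest memoryless source $Y$ to a reconstruction $Z$. The sender may hold other memoryless data and run any statistically undetectable encoder. It can always disguise its samples one by one and run the honest encoder, and we call a code *deception-proof* if no sender can do better. If the rows of $W$ do not lie on a line, we prove that the least deception-proof rate is $(1-\tau)H(T)$, in place of $I(Y;Z)$. Here $T=W(\cdot|Y)$ is the row selected by the source and $\tau$ is the Doeblin coefficient of $W$. Thus it is optimal to discard samples at random and describe the rows of the others losslessly. We also find the rate for finitely many collinear rows. For finite channels with linearly independent rows, we find the entire tradeoff between rate and the deceiver's gain. For a scalar Gaussian source under squared error, deception-proofness costs $\frac12\log_2(\pi e/6)\approx0.25$ bits per sample at high resolution.

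## I. Introduction

Lossy source coding realizes a test channel from $Y$ to $Z$ at rate $I(Y;Z)$ [1]. With common randomness the channel can be reproduced exactly, by the reverse Shannon theorem and its refinements [2]–[4]. These results underlie coding theorems that constrain the distribution of the reconstruction, such as output-constrained coding [5] and the rate-distortion-perception tradeoff [6], [7].

Akkoc, Liyanaarachchi, Ulukus and Yener [8] gave such constraints an adversarial meaning. A receiver serves only senders whose data has certain statistics, and a deceiver with different data wants to be served. Their rate-distortion-deception function is the rate that the deceiver needs when it designs both the encoder and the decoder.

In this scenario, however, the decoder belongs to the party being deceived. This leads to the question studied here: *how much can a receiver compress without helping a deceiver?*

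Some deception is unavoidable. A deceiver can convert each of its samples into a sample with the honest distribution and then behave honestly. If the receiver collects uncompressed samples, checks their statistics and applies the test channel itself, this disguise is the best attack. A compression code offers more, because the encoder selects the reconstruction and hence selects the quantization noise. For example, one random codebook supports every test channel with the right output distribution and small enough mutual information. The issue arises in two settings:

- *Service:* An untrusted client can move the quantization errors away from the samples that matter to it.
- *Randomized reporting:* When a noise-adding mechanism is compressed by channel simulation, the sender can choose noise that favors it.

The closest work in source coding concerns mismatched and strategic encoders [9]–[11]. There, the source distribution and one encoder objective are known to the code designer. Here, one code must resist all sources and objectives. Restraining an agent by checking the statistics of its reports is the linking idea of Jackson and Sonnenschein [12], who impose no rate constraint. References [13], [14] show that privacy and communication constraints amplify the influence of corrupted users in distributed estimation. Reference [15] protects protocols against malicious parties with little extra communication, under computational assumptions. Our deceivers are computationally unbounded.

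Our contributions concern one-way codes for memoryless sources. We determine the least deception-proof rate on general alphabets for every test channel, except those with infinitely many rows all lying on one line. The answer shows that the rate saved by quantizing samples jointly can always be exploited in these cases, even by a Bernoulli deceiver whose message has exactly the honest distribution. For finite channels with linearly independent rows, we also determine the rate when the deceiver's gain may grow by a given factor. We then evaluate these results for Bernoulli, finite and Gaussian sources.

## II. Problem Formulation

Alphabets are standard Borel, logarithms are natural, and $H_b$ is the binary entropy. Let $Y\sim P_Y$ be the honest source, let $W$ be a test channel from $\mathcal Y$ to $\mathcal Z$, and let $Q$ be its output distribution.

A code of length $n$ consists of common randomness $U$ independent of the sources, an encoder $(Y^n,U)\mapsto M\in\mathbb N_0$, and a decoder $(M,U)\mapsto Z^n$. Both maps may use private randomness.

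**Definition 1.** A sequence of codes with $n\to\infty$ *implements $W$ at rate $R$* if $\frac1n\sum_iP_{Y_iZ_i}$ converges in total variation to $P_Y(dy)W(dz|y)$, and $\limsup\frac1nH(M|U)\le R$.

A *deceiver* has an i.i.d. source $X^n$ with marginal $P_X$ and a bounded measurable distortion $d:\mathcal X\times\mathcal Z\to\mathbb R$. It knows the code, observes $(X^n,U)$ and sends a message $M'$, which the decoder turns into $\hat X^n$. We impose the deception constraint on everything that the receiver sees:
$$
\tfrac1nD_{KL}(P_{M'U}\|P_{MU})\to0. \tag{1}
$$
Let $D_0=\mathbb E_{P_X\otimes Q}[d]$ be the distortion of a deceiver that ignores its data. The best distortion obtainable by disguise is
$$
D_W=\inf\ \mathbb E\!\int d(X,z)\,W(dz|\tilde Y),
$$
where the infimum is over couplings of $X\sim P_X$ and $\tilde Y\sim P_Y$. Clearly $D_W\le D_0$.

**Lemma 1.** *Against any implementation of $W$, a deceiver can approach $D_W$ with zero divergence in (1).*

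To see this, fix a coupling, draw each $\tilde Y_i$ from $X_i$, and run the honest encoder on $\tilde Y^n$. Then $X_i-\tilde Y_i-\hat X_i$ is a Markov chain, and Definition 1 gives the limiting distortion.

**Definition 2.** For $\kappa\ge1$, an implementation is *$\kappa$-resistant* if every deceiver satisfying (1) has
$$
\liminf\frac1n\sum_{i=1}^n\mathbb E[d(X_i,\hat X_i)]\ \ge\ D_0-\kappa(D_0-D_W).
$$
It is *deception-proof* if this holds with $\kappa=1$. Let $R_\kappa(W)\in[0,\infty]$ be the infimum of the rates of $\kappa$-resistant implementations. For an honest distortion measure $d_Y$, let $R_\kappa(D)$ be the infimum of $R_\kappa(W)$ subject to $\mathbb E[d_Y(Y,Z)]\le D$.

By Lemma 1, a deception-proof code is the best possible implementation against all deceivers at once.

Let $T=W(\cdot|Y)$ be the random *row* of the channel, with $H(T)=\infty$ if $T$ is not discrete. If the rows are distinct, then $H(T)=H(Y)$. We call $W$ *collinear* if $T$ lies almost surely on one line in the space of signed measures. The *Doeblin coefficient* $\tau$ is the largest number such that $T\ge\tau\nu$ almost surely for some probability measure $\nu$. For finite alphabets and full-support $P_Y$, it is $\sum_z\min_yW(z|y)$; see [16].

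For finite $\mathcal Z$, let $T_i=W(\cdot|Y_i)$ and $S_i=\mathbb P(Z_i=\cdot\,|M,U)$. For a probability vector $s$, let $\tilde s$ be the average of $s$ and the uniform vector. Draw $O_i$ from $\tilde S_i$ using fresh randomness, and set $V_i=(U,T^{i-1},O^{i-1})$. The main step is the following rigidity property.

**Lemma 2.** *Let $\mathcal Z$ be finite, and suppose that $T$ takes finitely many values or that $W$ is not collinear. Every deception-proof implementation satisfies*
$$
\frac1n\sum_i\mathbb E\big\|S_i-\mathbb E[S_i|V_i,T_i]\big\|^2\to0,\qquad \frac1n\sum_iI(T_i;V_i)\to0 .
$$

In words, each output distribution is nearly determined by the current sample and by a past that is nearly independent of that sample. The code therefore behaves like a causal code in the sense of Neuhoff and Gilbert [17], although no causality was imposed.

**Theorem 1.**

*(a) If $W$ is not collinear, then*
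$$
R_1(W)=(1-\tau)H(T). \tag{2}
$$

*(b) Suppose that $T$ takes finitely many values $w_1,\dots,w_m$, listed in order along a line. Let $P_j=\mathbb P(T\in\{w_1,\dots,w_j\})$ and $\ell_j=\sup_A|w_{j+1}(A)-w_j(A)|$. Then*
$$
R_1(W)=\sum_{j=1}^{m-1}\ell_jH_b(P_j). \tag{3}
$$

*In both cases, $R_\kappa(W)\to R_1(W)$ as $\kappa\downarrow1$.*

**Theorem 2.** *Let $\mathcal Y$ and $\mathcal Z$ be finite, let $P_Y$ have full support, and let the rows $w_y$ of $W$ be linearly independent. Let $K_\kappa$ be the convex hull of the vectors $Q+\kappa(w_y-Q)$. For every $\kappa\ge1$,*
$$
\begin{aligned}
R_\kappa(W)=\inf\ & I(Y;S|V)\\
\text{s.t. }& V\text{ is independent of }Y,\quad \mathbb E[S|Y]=w_Y,\\
&\mathbb E\big[\operatorname{ess\,sup}(\langle\theta,S\rangle\,|\,V)\big]\le\max_{w\in K_\kappa}\langle\theta,w\rangle\quad\forall\theta\in\mathbb R^{\mathcal Z},
\end{aligned}\tag{4}
$$
*where $S$ is a random probability vector on $\mathcal Z$.*

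Lemma 2 and Theorems 1 and 2 are proved in Appendices A, B and C. The converses use only Bernoulli deceivers with zero divergence. The achievability schemes give the honest sender exactly the memoryless channel $W^n$.

**Remark 1.** The case left out of Theorem 1 behaves differently. Let $Y$ be uniform on $[0,1]$, $\mathcal Z=\{0,1\}$ and $W(1|y)=y$. In each pair of samples, output $1$ at the larger and $0$ at the smaller. This implements $W$ at rate $\frac12\ln2$. A deceiver can do no better than to place the $1$ where $d(x,0)-d(x,1)$ is larger, and disguise by the rank of this difference already does so. The code is therefore deception-proof, at a rate below the continuous analogue $\int_0^1H_b(r)\,dr=\frac12$ of (3). We do not determine the optimal rate in this case.

## III. Bernoulli Source

Let $Y\sim\mathrm{Ber}(p)$ with $0<p\le\frac12$, with binary reconstruction and Hamming distortion. For crossover probabilities $p_{1|0}$ and $p_{0|1}$, Theorem 1(b) gives
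$$
R_1(W)=|1-p_{1|0}-p_{0|1}|\,H_b(p).
$$
The distortion $(1-p)p_{1|0}+p\,p_{0|1}$ is at least $p(p_{1|0}+p_{0|1})$, with equality when $p_{1|0}=0$. Hence
$$
R_1(D)=\Big(1-\frac Dp\Big)H_b(p),\qquad 0\le D\le p .
$$
Shannon's curve $H_b(p)-H_b(D)$ is replaced by its chord. For $p=\frac12$ and $D=0.11$, the rate rises from $0.50$ to $0.78$ bits.

A perception constraint is a further constraint on $W$, so it can be treated jointly with deception. Perfect perception, $Q=P_Y$, forces $(1-p)p_{1|0}=p\,p_{0|1}\le D/2$. The least deception-proof rate is then $\big(1-\frac{D}{2p(1-p)}\big)H_b(p)$ for $D\le2p(1-p)$.

## IV. Finite Source – Randomized Response

Let $\mathcal Z=\mathcal Y$ be finite with at least two letters, and let $P_Y$ have full support. Consider
$$
W(z|y)=\gamma\,\mathbb 1\{z=y\}+(1-\gamma)\nu(z),\qquad 0<\gamma\le1 .
$$
This includes every binary test channel with $p_{1|0}+p_{0|1}<1$. Define
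$$
b(z)=\big(Q(z)-\kappa\gamma P_Y(z)\big)^+,\quad a=1-\sum_zb(z),\quad W_\kappa(z|y)=\frac{W(z|y)-b(z)}a .
$$
Since $b\le(1-\gamma)\nu$, $W_\kappa$ is a channel. We claim that
$$
R_\kappa(W)=a\,I(P_Y,W_\kappa), \tag{5}
$$
where $I(P_Y,\cdot)$ is the mutual information across a channel.

Here $K_\kappa=\{w:\sum_zw(z)=1,\ w\ge Q-\kappa\gamma P_Y\}$. For achievability in (4), take $V\sim\mathrm{Ber}(a)$. If $V=1$, let $S$ be the point mass at the output of $W_\kappa$, and otherwise let $S=b/(1-a)$. This is feasible because $b+as\in K_\kappa$ for every probability vector $s$.

For the converse, take a feasible pair and put $b_V(z)=\operatorname{ess\,inf}(S(z)|V)$ and $a_V=1-\sum_zb_V(z)$. The constraints for the negative coordinate directions give $\mathbb Eb_V\ge b$. Write $S=b_V+a_VS^*$, and let $W_V$ be the channel from $Y$ to a letter drawn from $S^*$, given $V$. Then
$$
aW_\kappa=\mathbb E[a_VW_V]+(\mathbb Eb_V-b).
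$$
The last term does not depend on the input. Convexity and data processing give $aI(P_Y,W_\kappa)\le\mathbb E[a_VI(P_Y,W_V)]\le I(Y;S|V)$, which proves (5).

*Region 1. Classical rate.* If $\kappa\ge\max_zQ(z)/(\gamma P_Y(z))$, then $b=0$ and the rate is $I(Y;Z)$.

*Region 2. Deception-proof rate.* If $\kappa=1$, then $W_\kappa$ is noiseless and the rate is $\gamma H(Y)$.

*Region 3. Tradeoff.* Between these values, the optimal code discards some samples and describes the rest through a cleaner channel. For a uniform bit and a binary symmetric channel with crossover $D<\frac12$,
$$
R_\kappa(W)=\kappa(1-2D)\Big[\ln2-H_b\Big(\frac{\kappa-1}{2\kappa}\Big)\Big],\qquad1\le\kappa\le\frac1{1-2D}.
$$

## V. Scalar Gaussian Source

Let $Y\sim\mathcal N(0,\sigma^2)$. A Gaussian test channel $Z=cY+N$ with $c\ne0$ has a continuum of linearly independent rows. By (2), it has no deception-proof implementation at any finite rate.

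Other test channels do have one. Use squared error, and let
$$
r(D)=\inf\{H(q(Y)):\mathbb E(Y-q(Y))^2\le D\}
$$
be the rate of entropy-coded scalar quantization. For $0<D<\sigma^2/4$,
$$
\Big(1-\frac D{\sigma^2}\Big)r(D)\le R_1(D)\le r(D). \tag{6}
$$
Indeed, the rows of a collinear channel are mixtures of two distributions. Such a channel has $I(Y;Z)\le\ln2$ and distortion at least $\sigma^2/4$. So (2) applies to every feasible channel, and deterministic channels give the upper bound.

For the lower bound, assume $H(T)<\infty$. With probability $\tau$ the output is drawn independently of $Y$, so $\tau\le D/\sigma^2$. Since $Y-T-Z$ is a Markov chain, the quantizer $\mathbb E[Y|T]$ has distortion at most $D$. Thus $H(T)\ge r(D)$, and (6) follows.

It is known that $r(D)-\frac12\ln(\sigma^2/D)\to\frac12\ln(\pi e/6)$ as $D\to0$ [18], [19]. Therefore
$$
R_1(D)=\frac12\ln\frac{\sigma^2}D+\frac12\ln\frac{\pi e}6+o(1).
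$$
At high resolution, a deception-proof receiver gives up the entire space-filling gain of vector quantization.

## VI. Conclusion

We determined the rate at which a receiver can implement a test channel without giving a deceiver more than sample-by-sample disguise. For non-collinear channels, mutual information is replaced by $(1-\tau)H(T)$. For finite channels with linearly independent rows, we also found how the rate falls when a larger gain is tolerated. Infinitely many collinear rows, the tradeoff for other channels, a positive divergence rate in (1), and interactive protocols remain open.

## Appendix A: Proof of Lemma 2

Let $|\mathcal Z|=k$, let $\mathcal S\subset\mathbb R^k$ be the probability simplex, and write $\bar{\mathbb E}$ for $\frac1n\sum_i\mathbb E$. All auxiliary randomizations below are independent of each other and of $(Y^n,U,M)$. Definition 1 gives, for bounded measurable $f$,
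$$
\bar{\mathbb E}[f(T_i)S_i]\to\mathbb E[f(T)T]. \tag{7}
$$

For a bounded real random variable $s$ and $p\in(0,1)$, define
$$
\Phi_p(s)=\max_{X\sim\mathrm{Ber}(p)}\mathbb E[Xs]=\min_r\{pr+\mathbb E(s-r)^+\},
$$
where the maximum is over couplings. The identity follows from $Xs\le Xr+(s-r)^+$. Equality holds exactly when $s\ge r$ on $\{X=1\}$ and $s\le r$ on $\{X=0\}$. It is attained by thresholding $s$ at a $(1-p)$-quantile and breaking ties at random. We call this $X$ the *$p$-flag* of $s$. Using the conditional law given $G$ defines $\Phi_p(s|G)$ and the $p$-flag of $s$ given $G$, which is independent of $G$.

We construct attacks backwards. Suppose that, jointly with the honest variables, we define bits $X^n$ that are i.i.d. $\mathrm{Ber}(p)$ and independent of $U$. A Bernoulli deceiver can draw $M'$ from $P_{M|X^nU}$. Then $(X^n,U,M')$ has the law of $(X^n,U,M)$, so the divergence in (1) is zero. With $d(x,z)=-x\theta(z)$, $\kappa$-resistance gives
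$$
\limsup\bar{\mathbb E}[X_i\langle\theta,S_i\rangle]\le(1-\kappa)p\langle\theta,Q\rangle+\kappa\,\Phi_p(\langle\theta,T\rangle). \tag{8}
$$
Our bits are built from successive conditional quantiles, as in Rosenblatt's transformation [20]. The rest of this appendix uses only (7) and (8), with $\kappa=1$.

The first lemma says that when a row lies just below a hyperplane, one coordinate of the output is nearly determined by knowing which samples lie above that hyperplane.

**Lemma 3.** *Fix a unit vector $\theta$, $r\in\mathbb R$, $\rho>0$ and $\delta\in(0,1)$. Put $t_i=\langle\theta,T_i\rangle$, $s_i=\langle\theta,S_i\rangle$, $A_i=\mathbb 1\{t_i>r\}$ and $L_i=\mathbb 1\{r-\rho<t_i\le r\}$. Assume $\beta=\mathbb EL_i>0$. There are bits $F^n$ with $H(F^n|U,A^n)\le nH_b(\delta)$, and functions $a_i\in[-1,1]$ of $(U,A^n,F^n)$, such that*
$$
\limsup\bar{\mathbb E}\big[L_i|s_i-a_i|\big]\le\beta\rho+\eta(\delta),\qquad\eta(\delta)=4\delta+\sqrt{2H_b(\delta)}.
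$$

*Proof.* Recursively, let $G_i=(U,A^n,F^{i-1})$ and let $a_i$ be the $(1-\delta)$-quantile of $s_i$ given $G_i$. If $A_i=0$, let $F_i$ be the corresponding $\delta$-flag. Otherwise let $F_i=0$.

Given $(U,A^n)$, the $F_i$ are independent with means $\delta(1-A_i)$. This proves the entropy bound. It also shows that the bits $X_i=A_i+F_i$ are i.i.d. and independent of $U$, with mean $p=1-q+\delta q$, where $q=\mathbb P(A_i=0)$. We have
$$
\Phi_p(t_1)\le\mathbb E[A_1t_1]+\delta qr,\qquad
\bar{\mathbb E}[A_is_i]\to\mathbb E[A_1t_1],\qquad
\mathbb E[F_is_i]\ge\delta q\,\mathbb E[a_i|A_i=0].
$$
So (8) gives $\limsup\bar{\mathbb E}[a_i|A_i=0]\le r$.

Next we change the conditioning to $L_i=1$. The pairs $(L_i,A_i)$ are i.i.d. and independent of $U$, so
$$
\beta\sum_iD_{KL}(P_{G_i|L_i=1}\|P_{G_i|A_i=0})\le\sum_iI(L_i;G_i|A_i)\le I(L^n;F^n|U,A^n)\le nH_b(\delta).
$$
Pinsker's and Jensen's inequalities yield $\limsup\bar{\mathbb E}[L_ia_i]\le\beta r+\sqrt{2H_b(\delta)}$. By (7), $\lim\bar{\mathbb E}[L_is_i]\ge\beta(r-\rho)$. Finally, $\mathbb E(s_i-a_i)^+\le2\delta$ and $|s_i-a_i|=a_i-s_i+2(s_i-a_i)^+$. ∎

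To combine different hyperplanes, we use a quantitative form of the connectivity argument familiar from common information [21].

**Lemma 4.** *Let Borel sets $\Omega_1,\dots,\Omega_N$ cover $\mathbb R^k$, and let $E_1,E_2$ have $P_T$-probability at least $\alpha>0$. Suppose that every $\Omega_l$ contains $E_1$ or $E_2$, and that $\Omega_1$ contains both. Then, for every $V$,*
$$
I(T;V)\le\frac{102}{\alpha^2}\sum_l\mathbb P(T\in\Omega_l)\,I(T;V\,|\,T\in\Omega_l).
$$

*Proof.* Assume that the right side is finite. Then for almost every $v$, $P_{T|V=v}$ has a density $f$ with respect to $P_T$. Let $c_l\le1/\alpha$ be the mean of $f$ on $\Omega_l$. Put
$$
\phi(x,c)=x\ln(x/c)-x+c,\qquad e=\sum_l\int_{\Omega_l}\phi(f,c_l)\,dP_T .
$$
The average of $e$ over $v$ is the sum in the statement.

We use $\phi(x,c)\ge(\sqrt x-\sqrt c)^2$. The triangle inequality in $L^2$ on $\Omega_1\cap\Omega_l$ gives $|\sqrt{c_l}-\sqrt{c_1}|\le2\sqrt{e/\alpha}$. Let $c(u)=c_l$ for the first $l$ with $u\in\Omega_l$. Since $\|\sqrt f-\sqrt c\|_2\le\sqrt e$ and $\|\sqrt f\|_2=1$, we get $|\sqrt{c_1}-1|\le3\sqrt{e/\alpha}$. Hence $|\sqrt{c_l}-1|\le5\sqrt{e/\alpha}$ and $(c_l-1)^2\le100e/\alpha^2$.

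Also $\phi(x,1)\le2\phi(x,c)+(c-1)^2$, because the difference is $\phi(x,c^2)\ge0$. Integrating gives $D_{KL}(P_{T|V=v}\|P_T)\le2e+100e/\alpha^2$. Now average over $v$. ∎

For a basis $\mathcal B$ of $\mathbb R^k$ made of unit vectors, define the cone
$$
K(x,\mathcal B)=\{u:\langle\theta,u-x\rangle\le0\text{ for all }\theta\in\mathcal B\}.
$$

**Lemma 5.** *Suppose that the support $\mathcal T$ of $P_T$ is finite or is not contained in a line. There are $\alpha>0$ and a finite family of bases with the following property. For each $x\in\mathcal T$, some of the cones $K(x,\mathcal B)$, with $\mathcal B$ in the family, satisfy the hypotheses of Lemma 4.*

*Proof.* If $\mathcal T$ is finite, use the $2^k$ orthants at $x$, with $E_1=E_2=\{x\}$.

Otherwise, fix $x$ and choose $u_1,u_2\in\mathcal T$ with $u_1-x$ and $u_2-x$ linearly independent. If two nonzero vectors do not point in opposite directions, the set of $\theta$ having negative inner product with both is open and nonempty, so it contains a basis. Thus some cone at $x$ has $u_1$ and $u_2$ in its interior. Likewise, for every unit vector $v$, some cone has $x+v$ and one of $u_1,u_2$ in its interior. By compactness of the sphere, finitely many of these cones cover $\mathbb R^k$.

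Take $E_1,E_2$ to be small balls around $u_1,u_2$, which have positive probability. The covering and the inclusions persist when the common apex moves in a neighborhood of $x$. Finitely many such neighborhoods cover the compact set $\mathcal T$. ∎

*Proof of Lemma 2.* For a Borel set $C$, let $\bar O_i=O_i$ if $T_i\in C$, and let $\bar O_i$ be an erasure otherwise. For any $G$ constructed without the randomness used to draw $O^n$, define
$$
\Gamma_C(G)=\sum_iI(S_i;\bar O_i|G,T^i,\bar O^{i-1}).
$$
As in the conservation law for directed information [22],
$$
\Gamma_C(G)=I(S^n;\bar O^n|G,T^n)+\sum_iI(T_i;\bar O^{i-1}|G,T^{i-1}). \tag{9}
$$
Indeed, the channel $(S_i,T_i)\to\bar O_i$ is memoryless. So the left side minus the first term on the right equals $\sum_{i<j}I(\bar O_i;T_j|G,T^{j-1},\bar O^{i-1})$, which is the last sum.

Pinsker's inequality and the $\chi^2$ bound give $\frac18\|s-s'\|^2\le D_{KL}(\tilde s\|\tilde s')\le\frac k2\|s-s'\|^2$ on $\mathcal S$. Hence, for any $\mathcal S$-valued functions $\hat S_i$ of $(G,T^i,\bar O^{i-1})$,
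$$
\Gamma_C(G)\le\frac k2\sum_i\mathbb E\big[\mathbb 1_C(T_i)\|S_i-\hat S_i\|^2\big]. \tag{10}
$$
Since $(U,T^i,\bar O^{i-1})$ is a function of $(V_i,T_i)$, we also have
$$
\Gamma_C(U)\ge\frac18\sum_i\mathbb E\big[\mathbb 1_C(T_i)\|S_i-\mathbb E[S_i|V_i,T_i]\|^2\big]. \tag{11}
$$

*Step 1: Cells.* Let $\Theta$ be the finite set of vectors in the bases of Lemma 5. Below, $c$ denotes constants that depend only on $k$, $\alpha$ and these bases. Fix $\rho$ and $\delta$. Partition $\mathcal S$ into finitely many cells, on each of which $r_\theta=\rho\lceil\langle\theta,u\rangle/\rho\rceil$ is constant for all $\theta\in\Theta$. Apply Lemma 3 once to every pair $(\theta,r_\theta)$ arising from a cell of positive probability, and call the resulting estimates $a_i^{\theta,r_\theta}$.

Fix such a cell $C$ and a point $x\in C\cap\mathcal T$. Let $\mathcal B_1,\dots,\mathcal B_N$ be the bases for $x$ from Lemma 5. The sets
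$$
\Omega_l=\{u:\langle\theta,u\rangle\le r_\theta\text{ for all }\theta\in\mathcal B_l\}
$$
contain $K(x,\mathcal B_l)$, so Lemma 4 applies to them. Let $\mathbf A_{l,i}$ collect the $k$ indicators of Lemma 3 for $\theta\in\mathcal B_l$, and let $\mathbf F_l$ collect the $k$ flag sequences. Put $\mathbf G_l=(U,\mathbf A_l^n,\mathbf F_l)$. Then $\{T_i\in\Omega_l\}=\{\mathbf A_{l,i}=0\}$ and $H(\mathbf F_l|U,\mathbf A_l^n)\le nkH_b(\delta)$.

*Step 2: Removing the hyperplane information.* We bound the two terms of (9) for $G=U$. The first satisfies
$$
I(S^n;\bar O^n|U,T^n)\le H(\mathbf F_1|U,T^n)+I(S^n;\bar O^n|\mathbf G_1,T^n)\le nkH_b(\delta)+\Gamma_C(\mathbf G_1).
$$
For the second, $T_i$ is independent of $(U,T^{i-1})$, so Lemma 4 gives
$$
I(T_i;\bar O^{i-1}|U,T^{i-1})\le c\sum_lI(T_i;U,T^{i-1},\bar O^{i-1}|\mathbf A_{l,i}).
$$
Given $\mathbf A_{l,i}$, the row $T_i$ is independent of $(U,\mathbf A_l^n,T^{i-1})$. The $l$th summand is therefore at most
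$$
I(T_i;\mathbf F_l|U,\mathbf A_l^n,T^{i-1})+I(T_i;\bar O^{i-1}|\mathbf G_l,T^{i-1}).
$$
Summing over $i$ and using (9) again, we obtain
$$
\Gamma_C(U)\le c\sum_l\big[nH_b(\delta)+\Gamma_C(\mathbf G_l)\big]. \tag{12}
$$

*Step 3: Conclusion.* Solve the linear system $\langle\theta,u\rangle=a_i^{\theta,r_\theta}$, $\theta\in\mathcal B_l$, and project the solution onto $\mathcal S$. This gives an estimate $\hat S_i$ that is a function of $\mathbf G_l$. By (10),
$$
\Gamma_C(\mathbf G_l)\le c\sum_{\theta\in\mathcal B_l}\sum_i\mathbb E\big[\mathbb 1_C(T_i)\,|\langle\theta,S_i\rangle-a_i^{\theta,r_\theta}|\big].
$$
Combine this with (11) and (12), and sum over cells. For fixed $\theta$, the cells with a common $r_\theta$ partition the slab of Lemma 3, and the slab probabilities sum to one. If there are $N_\rho$ cells, we get
$$
\limsup\bar{\mathbb E}\|S_i-\mathbb E[S_i|V_i,T_i]\|^2\le c\big[\rho+N_\rho(\eta(\delta)+H_b(\delta))\big].
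$$
Letting $\delta\to0$ and then $\rho\to0$ proves the first claim. For the second, take $C=\mathbb R^k$, $G=U$ and $\hat S_i=\mathbb E[S_i|V_i,T_i]$ in (9) and (10). They give $\sum_iI(T_i;V_i)\le\Gamma_C(U)=o(n)$. ∎

## Appendix B: Proof of Theorem 1

We prove the converse first, beginning with finite $\mathcal Z$.

**Lemma 6.** *Suppose that (7) holds, and that some variables $V_i$ satisfy $\frac1n\sum_iI(T_i;V_i)\to0$ and $\limsup\frac1n\sum_iI(T_i;V_i,S_i)\le R$. Then there is a triple $(V,T,S)$ with $T\sim P_T$ independent of $V$, $\mathbb E[S|T]=T$ and $I(T;S|V)\le R$, such that for all $p$ and $\theta$,*
$$
\mathbb E\,\Phi_p(\langle\theta,S\rangle|V)\le\limsup\bar{\mathbb E}\,\Phi_p(\langle\theta,S_i\rangle|V_i).
$$

*Proof.* Let $J$ be uniform on $\{1,\dots,n\}$, and let $\pi$ be the conditional law of $(T_J,S_J)$ given $(J,V_J)$. It is a random element of the compact space of probability measures on $\mathcal S^2$. Let $V$ be a subsequential limit in distribution, and draw $(T,S)$ from $V$.

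The functionals $D_{KL}(\pi_T\|P_T)$ and $D_{KL}(\pi\|P_T\otimes\pi_S)$ are nonnegative and lower semicontinuous. Their means are the two average informations in the hypothesis. This gives the independence and the rate bound. The other claims follow from the continuity in $\pi$ of $\Phi_p$, and of $\int f(t)s\,d\pi$ for continuous $f$. ∎

*A single-letter constraint.* Take a deception-proof implementation of finite rate $R$, with $V_i$ as in Lemma 2. Since $O^n$ is generated from $(M,U)$,
$$
\sum_iI(T_i;V_i,S_i)\le\sum_iI(T_i;M,U,T^{i-1})=I(T^n;M|U)\le H(M|U).
$$
Fix $\theta$ and $p$. Put $s_i=\langle\theta,S_i\rangle$ and $\hat s_i=\mathbb E[s_i|V_i,T_i]$, and let $X_i$ be the $p$-flag of $\hat s_i$ given $V_i$. The pair $(U,X^{i-1})$ is a function of $V_i$ and earlier tie-breaking variables. So $X^n$ is i.i.d. and independent of $U$. Moreover,
$$
\mathbb E[X_is_i]=\mathbb E\,\Phi_p(\hat s_i|V_i)\ge\mathbb E\,\Phi_p(s_i|V_i)-\mathbb E|s_i-\hat s_i|.
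$$
By (8) and Lemmas 2 and 6, we obtain a triple $(V,T,S)$ with
$$
\mathbb E\,\Phi_p(\langle\theta,S\rangle|V)\le\Phi_p(\langle\theta,T\rangle)\qquad\text{for all }p,\theta. \tag{13}
$$

*Order is preserved in every direction.* Put $t=\langle\theta,T\rangle$ and $s=\langle\theta,S\rangle$. Let $\xi$ be the quantile rank of $t$, with ties broken independently, so that $\xi$ is uniform on $[0,1]$. The bit $X=\mathbb 1\{\xi>1-p\}$ is independent of $V$, and $\mathbb E[Xs]=\mathbb E[Xt]=\Phi_p(t)$. By (13), $X$ attains $\Phi_p(s|V)$ almost surely, for all rational $p$.

Take a second copy $(T',S',\xi')$, conditionally independent given $V$. The equality condition for $\Phi_p$ shows that $\xi<\xi'$ implies $s\le s'$ almost surely. On $\{t\le t'\}$, the event $\{\xi<\xi'\}$ has probability at least $\frac12$ given $(V,T,S,T',S')$. Hence $t\le t'$ implies $s\le s'$ almost surely. Applying this to a countable dense set of $\theta$, we conclude that almost surely
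$$
S-S'\ \text{ is a nonnegative multiple of }\ T-T'. \tag{14}
$$

*Case (a).* Given $V$, draw an i.i.d. sequence of copies of $(T,S)$. Almost surely, the sequence is dense in the conditional support, all its pairs satisfy (14), and it contains three non-collinear rows. Summing (14) around a nondegenerate triangle shows that the three multiples are equal. Every other row forms a nondegenerate triangle with two of these three. Therefore
$$
S=\lambda_VT+b_V,\qquad\lambda_V\ge0 .
$$
Since $S$ is a probability vector, $\sum_zb_V(z)=1-\lambda_V$ and $\lambda_V\operatorname{ess\,inf}T(z)+b_V(z)\ge0$. Summing over $z$ gives $\lambda_V\le1/(1-\tau)$. Also, $\mathbb E[S|T]=T$ gives $\mathbb E\lambda_V=1$. So $\mathbb P(\lambda_V>0)\ge1-\tau$. On this event, $(V,S)$ determines $T$. Thus
$$
R\ge I(T;S|V)\ge(1-\tau)H(T).
$$

*Case (b).* By (14), $S$ equals some $s_V(j)$ when $T=w_j$, and
$$
s_V(j+1)-s_V(j)=\lambda_{V,j}(w_{j+1}-w_j),\qquad\lambda_{V,j}\ge0,\quad\mathbb E\lambda_{V,j}=1.
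$$
The sum $\sum_j\lambda_{V,j}\ell_j$ is the total variation distance between $s_V(1)$ and $s_V(m)$, so it is at most one. If $\lambda_{v,j}>0$, then $S$ reveals whether $T\in\{w_1,\dots,w_j\}$, and so $I(T;S|V=v)\ge H_b(P_j)$. Hence $I(T;S|V=v)\ge\sum_j\lambda_{v,j}\ell_jH_b(P_j)$. Averaging gives the lower bound in (3).

*The limit $\kappa\downarrow1$.* For any code, the supremum of $\bar{\mathbb E}[X_i\langle\theta,S_i\rangle]$ over the bits allowed in (8) is 1-Lipschitz in $p$ and in the unit vector $\theta$. For $p$, this follows by changing each bit with probability $|p-p'|$. So (8) holds uniformly in $(p,\theta)$.

Suppose that $R_\kappa(W)<R$ for all $\kappa>1$. For each $j$, select a sufficiently long code from a $(1+1/j)$-resistant implementation. The selected codes have rate at most $R$ in the limit, and satisfy (7) and (8) with $\kappa=1$. The lower bounds above therefore hold for $\lim_{\kappa\downarrow1}R_\kappa(W)$, which is at most $R_1(W)$.

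*General $\mathcal Z$.* Quantizing the output by a finite partition preserves $\kappa$-resistance. In case (b), use the Hahn partition of $w_m-w_1$, which preserves every $\ell_j$.

In case (a), define $\bar\nu(A)=\inf\sum_j\operatorname{ess\,inf}T(A_j)$, over finite measurable partitions of $A$. Refinement decreases these sums, so $\bar\nu$ is finitely additive. It is at most $Q$, so it is a measure. By checking a countable generating algebra, it is the largest measure below $T$ almost surely. Hence $\tau=\bar\nu(\mathcal Z)$.

Choose refining finite partitions that generate the Borel sets and whose Doeblin coefficients decrease to $\tau$. The quantized rows together determine $T$. So they are eventually non-collinear, and their entropies increase to $H(T)$. The finite-alphabet bounds converge to (2).

*Achievability.* All our codes have the following form. Choose $(V,Y,B)$ with $V$ independent of $Y$, and a kernel $(V,B)\to Z$ such that the resulting channel $Y\to Z$ is $W$. Include $V^n$ in the common randomness. The conditional strong functional representation lemma [4, Theorem 1 and (2)] provides $U'$, independent of $(Y^n,V^n)$, such that $B^n$ is a function of $(Y^n,V^n,U')$ and
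$$
H(B^n|V^n,U')\le nI(Y;B|V)+O(\log n),
$$
provided that $I(Y;B|V)<\infty$. Set $U=(V^n,U')$. The message indexes $B^n$, and the decoder applies the kernel using private randomness.

Let $B'^n$ be the sequence decoded from a deceiver's message, and sample $(X,V,B')$ at a uniform time. The honest pairs $(V_i,B_i)$ are i.i.d. So (1), data processing, superadditivity and convexity of divergence give
$$
X\text{ is independent of }V,\qquad D_{KL}(P_{VB'}\|P_{VB})\to0. \tag{15}
$$

In case (a), assume $H(T)<\infty$. We use the standard representation of $W$ through an erasure channel [16]. Let $V\sim\mathrm{Ber}(1-\tau)$. If $V=1$, send $B=T$ and draw the output from $(B-\tau\nu)/(1-\tau)$. Otherwise send nothing and draw it from $\nu$. The rate is $(1-\tau)H(T)$.

By the independence in (15), the terms involving $\nu$ cancel, and the deceiver's distortion is $\mathbb E[\int d(X,z)B'(dz)\,|\,V=1]$. The conditional law of $B'$ tends to $P_T$ in total variation. Changing $B'$ on an event of vanishing probability gives a valid disguise, so the distortion is at least $D_W-o(1)$.

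In case (b), the case $m=1$ is trivial. Otherwise put $\ell=\sum_j\ell_j$. The Jordan decomposition gives probability measures $\mu_0,\mu_1,\nu$ with
$$
w_1=\ell\mu_0+(1-\ell)\nu,\qquad w_{j+1}-w_j=\ell_j(\mu_1-\mu_0).
$$
With probability $\ell_j$, set $V=j$, send $B=\mathbb 1\{T\notin\{w_1,\dots,w_j\}\}$ and draw the output from $\mu_B$. With the remaining probability, send nothing and use $\nu$. The rate is (3). For binary outputs, this expression also appears as an optimal functional representation entropy in [4, Proposition 1].

Put $g(x)=\int d(x,z)(\mu_0-\mu_1)(dz)$. The deceiver's distortion is
$$
\mathbb E\!\int d(X,z)\,w_1(dz)-\sum_j\ell_j\,\mathbb E[g(X)B'|V=j].
$$
By (15), the $j$th conditional expectation is at most $\Phi_{1-P_j}(g(X))+o(1)$. The disguise that couples the row index monotonically with $g(X)$ attains all these bounds at once. So the distortion is again at least $D_W-o(1)$. ∎

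## Appendix C: Proof of Theorem 2

The rows are distinct, so we identify $T$ with $Y$. Put $\sigma(\theta)=\max_{w\in K_\kappa}\langle\theta,w\rangle$.

*Converse.* Take a $\kappa$-resistant implementation of rate $R$. Let $\theta_1,\theta_2,\dots$ be dense in the unit sphere, and let $\Lambda_i$ be fresh i.i.d. labels with $\mathbb P(\Lambda_i=l)=2^{-l}$. Fix $\delta\in(0,1)$. Recursively, put $V_i=(U,\Lambda^{i-1},F^{i-1})$, and let $F_i$ be the $\delta$-flag of $\langle\theta_{\Lambda_i},S_i\rangle$ given $(V_i,\Lambda_i)$.

The pairs $(\Lambda_i,F_i)$ are i.i.d. and independent of $U$. They are generated from $(M,U)$ and independent randomness. Hence
$$
\sum_iI(T_i;V_i)\le I(T^n;F^n|U,\Lambda^n)\le nH_b(\delta),\qquad\sum_iI(T_i;V_i,S_i)\le H(M|U).
$$
Apply (8) to $X_i=F_i\mathbb 1\{\Lambda_i=l\}$, and use $\Phi_p(\langle\theta,T\rangle)\le p\max_y\langle\theta,w_y\rangle$. For every $l$, this gives
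$$
\limsup\ \delta^{-1}\,\bar{\mathbb E}\,\Phi_\delta(\langle\theta_l,S_i\rangle|V_i)\le\sigma(\theta_l).
$$

For $j\ge2$, take $\delta=1/j$ and increasing blocklengths at which this bound holds within $1/j$ for all $l\le j$. Apply Lemma 6 along this sequence. Since $\Phi_p/p$ is nonincreasing in $p$, the limiting triple satisfies
$$
p^{-1}\,\mathbb E\,\Phi_p(\langle\theta_l,S\rangle|V)\le\sigma(\theta_l)\qquad\text{for all }p,l .
$$
As $p\downarrow0$, $\Phi_p/p$ increases to the essential supremum. Continuity and homogeneity in $\theta$ then give every constraint in (4), with $I(Y;S|V)\le R$.

*Achievability.* Take a feasible pair $(V,S)$. Use the code of Appendix B with $B=S$, drawing the output from $S$. Write $S'$ for the deceiver's symbol in (15). For large $n$, $P_{VS'}\ll P_{VS}$, so $\langle\theta,S'\rangle\le\operatorname{ess\,sup}(\langle\theta,S\rangle|V)$ almost surely.

Since $X$ is independent of $V$, the constraints in (4) give $\langle\theta,\mathbb E[S'|X]\rangle\le\sigma(\theta)$ almost surely, for all rational $\theta$. Thus $\mathbb E[S'|X]\in K_\kappa$, and there is a kernel $q(y|x)$ with
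$$
\mathbb E[S'|X]=(1-\kappa)Q+\kappa\sum_yq(y|X)\,w_y .
$$
By (15), $\mathbb ES'\to Q$. Linear independence of the rows gives $\mathbb E\,q(y|X)\to P_Y(y)$. So $q$ becomes a valid disguise after a change on an event of vanishing probability. The deceiver's distortion is therefore at least $(1-\kappa)D_0+\kappa D_W-o(1)$, as Definition 2 requires. ∎
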